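\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\cM{\mathcal M}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}
\newcommand\ii{\mathrm i}
\newcommand\Id{\mathrm{Id}}
\newcommand\op{\mathrm{op}}
\newcommand\wick[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The Hessian edge of spherical spin glasses\\ with $k$-wise independent disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian descent relies on a uniform edge estimate: at all points of the ball at once, the Hessian of a spherical spin glass has many eigenvalues near the left end of the semicircle. Ho proved this for independent couplings with a uniform logarithmic Sobolev inequality. We determine how far independence can be weakened. For every finite mixture of degree at least three, $k$-wise independence guarantees the estimate if and only if $k\ge N^{1-o(1)}$. The counterexamples have standard Gaussian marginals.

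For the pure $p$-spin model with Gaussian marginals and $k=N^\kappa$, $0<\kappa<1$, we find the exact loss. If $(2-\kappa)/((p-2)(1-\kappa))$ lies strictly between the integers $m\ge1$ and $m+1$, the edge constant $2$ must be replaced by $2\cos(\pi/(m+1))$. We also identify all limiting spectra that can occur at an exceptional point.
\end{abstract}

\section{Introduction}

The Hessian descent algorithm of Subag \cite{Subag} moves from the center of a ball to its boundary along directions of nearly minimal curvature. Its path depends on the disorder, so the analysis uses an estimate valid at every point simultaneously: a positive fraction of the Hessian eigenvalues lie near the left end of a semicircular law. Ho \cite{Ho} extended this estimate from Gaussian couplings to independent couplings satisfying a logarithmic Sobolev inequality. His argument computes spectral moments at one point and then uses concentration to reach all points.

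A spectral moment involves boundedly many couplings at a time. At a given point, $k$-wise independence therefore suffices as soon as $k\to\infty$. We show that the uniform estimate needs almost linear independence. For each $\kappa<1$ we construct couplings, any $N^\kappa$ of which are exactly independent standard Gaussians, whose Hessian has the wrong edge at a hidden point. In pure models we prove a matching positive result. The best possible edge is then a step function of $\kappa$ whose values are zeros of Chebyshev polynomials.

\subsection{Definitions and results}

Fix a polynomial $\xi(z)=\sum_{p=2}^P\gamma_p^2z^p$ of degree $P\ge3$. A \emph{disorder} consists, for each $N$, of a random array $J=(J_I)$ indexed by $I\in\bigcup_{p=2}^P[N]^p$, with entries of mean $0$ and variance $1$. It is \emph{$k$-wise independent} if every family of at most $k$ entries is independent. We use two conditions on the marginals, the second of which implies the first.
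\begin{enumerate}
\item[(LS)] There is $K$ such that $\E[f(J_I)^2\log f(J_I)^2]\le2K\,\E[f'(J_I)^2]$ for all $N$, all $I$ and all smooth $f$ with $\E f(J_I)^2=1$.
\item[(G)] Each $J_I$ is standard Gaussian.
\end{enumerate}
With $x^I=x_{i_1}\cdots x_{i_p}$, the Hamiltonian on $B^N=\{x\in\R^N:|x|\le\sqrt N\}$ is
\[
H_N(x)=\sum_{p=2}^P\frac{\gamma_p}{N^{(p-1)/2}}\sum_{I\in[N]^p}J_Ix^I .
\]
Let $\nabla_E^2H_N(x)$ be its Euclidean Hessian and let $\rho_x=|x|^2/N$. We write $\mu_A$ for the empirical spectral distribution of a symmetric matrix $A$. For $x\ne0$, let $\mu_{N,x}$ be that of $P_x\nabla_E^2H_N(x)P_x$, where $P_x$ projects onto $x^\perp$. For $e\in\R$, consider the following property of a disorder.
\begin{enumerate}
\item[(E$_e$)] For every $\varepsilon>0$ there is $\delta>0$ such that
\[
\lim_{N\to\infty}\PP\Big(\forall x\in B^N\setminus\{0\}:\ \mu_{N,x}\big((-\infty,-e\,\xi''(\rho_x)^{1/2}+\varepsilon]\big)\ge\delta\Big)=1 .
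\]
\end{enumerate}
Theorem 1.1 of \cite{Ho} gives (E$_2$), with an exponential rate, for independent disorder satisfying (LS).

\begin{theorem}[The independence threshold]\label{thm:threshold}
Let $\xi$ be a polynomial mixture of degree at least $3$, and let $k_N$ be positive integers. The following are equivalent.
\begin{enumerate}
\item[(a)] $\liminf_{N\to\infty}\log k_N/\log N\ge1$.
\item[(b)] Every $k_N$-wise independent disorder satisfying \textup{(LS)} has property \textup{(E$_2$)}.
\item[(c)] Every $k_N$-wise independent disorder satisfying \textup{(G)} has property \textup{(E$_2$)}.
\end{enumerate}
\end{theorem}

Our second result describes what survives below the threshold. For the pure model $\xi(z)=z^p$ and a unit vector $u$, set
\[
M(u)=M(u;J)=\frac{\nabla^2_EH_N(\sqrt Nu)}{\sqrt{p(p-1)}} .
\]
Let $c_j$ be the $j$-th moment of the semicircular law $\mu_{sc}$ on $[-2,2]$. For $m\ge0$, let $\cM_m$ be the set of probability measures $\nu$ on $\R$ such that
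\[
\int y^{2m}\,d\nu\le c_{2m}\qquad\text{and}\qquad\int y^j\,d\nu=c_j\quad(0\le j<2m).
\]
In particular, $\cM_0$ contains every probability measure.

\begin{theorem}[The exact edge below the threshold]\label{thm:stairs}
Let $\xi(z)=z^p$ with $p\ge3$. Suppose that $\kappa\in(0,1)$ and the integer $m\ge0$ satisfy
\begin{equation}\label{eq:m}
m<\frac{2-\kappa}{(p-2)(1-\kappa)}<m+1 .
\end{equation}
Call a disorder admissible if it is $N^\kappa$-wise independent and satisfies \textup{(G)}.
\begin{enumerate}
\item[(i)] Let $U\supset\cM_m$ be weakly open. For every admissible disorder and all large $N$, with probability at least $1-e^{-N^\kappa}$ we have $\mu_{M(u)}\in U$ for all unit vectors $u$.
\item[(ii)] For every $\nu\in\cM_m$ there are an admissible disorder and random unit vectors $u_N$ such that $\mu_{M(u_N)}\to\nu$ weakly in probability.
\item[(iii)] If $m\ge1$, all admissible disorders have property \textup{(E$_e$)} if and only if
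\[
e\le e_m:=2\cos\frac{\pi}{m+1}.
\]
If $m=0$, then for each $e\in\R$ some admissible disorder fails \textup{(E$_e$)}.
\end{enumerate}
\end{theorem}

For $p=3$, the first steps are as follows.
\[
\begin{array}{c|cccc}
\kappa&(0,\frac12)&(\frac12,\frac23)&(\frac23,\frac34)&(\frac34,\frac45)\\[2pt]\hline
\text{best }e&1&\sqrt2&(1+\sqrt5)/2&\sqrt3
\end{array}
\]
For each $p$, the loss $2-e_m$ is asymptotic to $\pi^2(p-2)^2(1-\kappa)^2$ as $\kappa\to1$. We do not treat the values of $\kappa$ at which the jumps occur.

\subsection{Implications and earlier work}

Theorem \ref{thm:threshold} covers full-RSB mixtures such as $z^2+\gamma^2z^4$ with small $\gamma\neq0$, for which Hessian descent finds near-minima in the Gaussian case. Our examples defeat the estimate on which its analysis rests. We do not claim that the algorithm itself fails, since its path may avoid the hidden point.

The examples also limit the moment method for fully independent Gaussian couplings. In the setting of Theorem \ref{thm:stairs} with $m\ge1$, fix $e>e_m$, a small $\varepsilon>0$ and any $\delta>0$. Let $F\ge0$ be a polynomial in $J$ of degree at most $N^\kappa$, with $F\ge1$ whenever the event in (E$_e$) fails. Then $\E F\ge1-o(1)$, because $F$ has the same mean under our example. So Markov's inequality at this degree cannot prove any edge beyond $e_m$. Conversely, Section \ref{sec:moments} certifies the edge $e_m$ through the norms of explicit matrices of size $\exp(O(N^\kappa))$.

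For a single matrix, the semicircular law under limited independence was studied by Soloveychik, Xiang and Tarokh \cite{SXT}. Recent work \cite{HKK,CL} derives further consequences of agreement with a product law in low degree. The Hessian universality results of Chen, Lu and Sen \cite{CLS} assume independent disorder. Sandhu and Shi \cite{SS} give sum-of-squares certificates for Hessian moments averaged over high-entropy distributions of points, whereas our bounds concern every point. Finally, the jump from $m=0$ to $m=1$ in \eqref{eq:m} agrees with the trade-off of Hsieh and Kothari \cite{HK} for refuting $N^2$ random equations of degree $p-2$. We know of no earlier result giving the later jumps or the threshold in Theorem \ref{thm:threshold}.

\subsection{Proof strategy}

\begin{enumerate}
\item For Theorem \ref{thm:stairs}(i), we bound a Wick-ordered trace of $M(u)$, for all $u$, by the norm of one matrix acting on symmetric tensors. Such matrices come from work on tensor PCA \cite{WEM,Hastings}. We estimate the norm with row and column bounds of the kind used in \cite{Buchholz,HT}. Alternating creation and annihilation operators around the trace gives the sharp exponent.
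\item For the examples, we choose a random $u$ and replace most of $M(u)$ by a randomly rotated matrix whose first $2m+1$ spectral moments are nearly semicircular. This combines spectral planting \cite{BBKMW} with moment matching along a hidden direction, where Gaussian quadrature also appears \cite{DKS}.
\item The planted law is only approximately $k$-wise independent. We correct it by mixing in a second law obtained by duality, following O'Donnell and Zhao \cite{OZ}. Their general bound loses a factor $e^k$, which is too large here. We avoid this loss by bounding each Hermite component of the planted law in a high $L^q$ norm. This is the main estimate of the paper. It uses Weingarten calculus, which was applied to $L^2$ bounds for invariant tensor models in \cite{KMW}.
\end{enumerate}

\paragraph{Outline.} Section \ref{sec:tools} collects standard tools. Section \ref{sec:moments} proves the uniform moment estimates. Section \ref{sec:example} constructs the examples, and Section \ref{sec:key} proves the estimate they need. The theorems are deduced in Section \ref{sec:final}.

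\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $s=p-2$. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. An $n\times n$ GOE matrix has entries of variance $(1+\delta_{ab})/n$. Constants $C$ may change from line to line. They may depend on fixed data such as $\xi,K,\kappa,m,j,\nu$, but not on parameters that grow with $N$. Throughout, $N$ is large.

\section{Wick ordering and pairings}\label{sec:tools}

If $Y$ has independent coordinates satisfying (LS) and $F$ is a polynomial, the inequality of Aida and Stroock \cite{AS} gives
\begin{equation}\label{eq:AS}
\|F(Y)-\E F(Y)\|_q\le C\sqrt q\,\big\||\nabla F(Y)|\big\|_q\qquad(q\ge2).
\end{equation}
For an $n\times n$ GOE matrix $G$, the norm $\|G\|_\op$ is bounded in $L^{2n}$, uniformly in $n$.

For independent Gaussian couplings and fixed $x$, comparing covariances on $x^\perp$ gives a coupling
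\begin{equation}\label{eq:GOE}
\nabla_E^2H_N(x)=\xi''(\rho_x)^{1/2}G+R .
\end{equation}
Here $G$ is GOE, $R$ has rank at most $2$, and $\|R\|_\op$ is bounded in each $L^q$ uniformly in $N$ and $x$. For any disorder, the projected and Euclidean Hessians differ by a matrix of rank at most $2$. Their spectral distribution functions thus differ by at most $2/N$, and we work with the Euclidean Hessian from now on.

For a polynomial $F$ of a centered Gaussian vector $Y$, its Wick ordering is the polynomial $\wick{F(y)}=\E F(y+\ii Y)$. If $Y'$ is an independent copy of $Y$, the law of $Y+\ii Y'$ is invariant under multiplication by phases, so
\begin{equation}\label{eq:circ}
\E F(Y+\ii Y')=F(0).
\end{equation}
We use the diagram formula \cite[Chapter 3]{Janson}: the mean of a product of Wick-ordered monomials is given by Wick's sum over pairings, with pairs inside a single monomial forbidden.

\begin{lemma}\label{lem:genus}
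There are polynomials $F_j$ with $F_j(c_1,\dots,c_{j-1})=c_j$ such that the following holds. If $A$ is a symmetric $n\times n$ matrix whose moments $a_l=\frac1n\Tr A^l$ are bounded for $l<j$, then
\[
\tfrac1n\E\Tr(A+\ii G)^j=a_j-F_j(a_1,\dots,a_{j-1})+O(1/n).
\]
\end{lemma}
\begin{proof}
By the genus expansion for the GOE, the left side is $a_j$ plus a fixed polynomial in $1/n,a_1,\dots,a_{j-1}$. This defines $F_j$. Now average this exact identity over an independent GOE matrix $A$. The left side vanishes by \eqref{eq:circ}, and Wigner's theorem gives $F_j(c_1,\dots,c_{j-1})=c_j$.
\end{proof}

Let $\cP_h$ be the set of pairings of $[2h]$. The union of $\pi,\sigma\in\cP_h$ consists of $\ell(\pi,\sigma)$ loops. A \emph{switch} replaces two pairs by two other pairs on the same four points. The least number of switches leading from $\pi$ to $\sigma$ is $\dist(\pi,\sigma)=h-\ell(\pi,\sigma)$. We use the classical identity
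\begin{equation}\label{eq:loops}
\sum_{\sigma\in\cP_h}y^{\ell(\pi,\sigma)}=y(y+2)\cdots(y+2h-2).
\end{equation}

\section{Uniform control on the moments}\label{sec:moments}

This section proves the two positive results.

\begin{proposition}\label{prop:LS}
Let the disorder be $k_N$-wise independent and satisfy \textup{(LS)}, and assume Theorem \ref{thm:threshold}(a). For each $j\ge1$,
\[
\sup_{x\in B^N}\Big|\tfrac1N\Tr\big(\nabla_E^2H_N(x)\big)^j-c_j\,\xi''(\rho_x)^{j/2}\Big|\to0\quad\text{in probability.}
\]
\end{proposition}

\begin{proposition}\label{prop:pure}
Let $\xi(z)=z^p$ with $p\geq3$, and let $m\ge1$ and $\kappa\in(0,1)$ satisfy the first inequality in \eqref{eq:m}. There is a sequence $\varepsilon_N\to0$ such that every $N^\kappa$-wise independent disorder satisfying \textup{(G)} obeys
\[
\PP\Big(\max_{j\le2m}\ \sup_{|u|=1}\big|\tfrac1N\Tr M(u)^j-c_j\big|>\varepsilon_N\Big)\le e^{-N^\kappa}.
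\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:LS}}

Write $A=\nabla_E^2H_N(x)=\sum_IJ_IE_I(x)$ and $f(x)=\frac1N\Tr A^j$. The Cauchy--Schwarz inequality gives
\[
\Big\|\sum_Iy_IE_I(x)\Big\|_F\le CN^{-1/2}|y| .
\]
This linear map of $y$ has rank at most $N^2$, so $\sum_I\|E_I\|_F^2\le CN$ and $\sum_I\|E_I\|_F^3\le C\sqrt N$.

Suppose first that the couplings are independent. They are uniformly sub-Gaussian by (LS), so a net argument bounds $\|A\|_\op$ in $L^{2jN}$ for each $x$. Since $|\nabla_Jf|\le CN^{-1}\|A\|_\op^{j-1}$, inequality \eqref{eq:AS} shows that $T(x)=f(x)-\E f(x)$ satisfies
\begin{equation}\label{eq:point}
\|T(x)\|_{2r}\le CN^{-1/2}\qquad(1\le r\le N).
\end{equation}
The third derivative of $f$ in $J_I$ is at most $CN^{-1}\|E_I\|_F^3(1+\|A\|_\op)^j$. Replacing the couplings by Gaussians one at a time therefore changes $\E f(x)$ by $O(N^{-1/2})$. By \eqref{eq:GOE}, $\E f(x)=c_j\xi''(\rho_x)^{j/2}+o(1)$ uniformly in $x$.

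Return to $k_N$-wise independence and take $r=\lfloor\min(k_N,N)/(2j)\rfloor=N^{1-o(1)}$. Both $\E f(x)$ and $\E T(x)^{2r}$ have the same values as in the independent case. Regard $T$ as a function on the sphere of radius $\sqrt N$ in $\R^{N+1}$, which projects onto $B^N$.

Polynomials of degree at most $d$ on this sphere form a rotation-invariant space of dimension at most $\binom{N+1+d}{d}$. Under the uniform probability measure, the reproducing kernel of this space equals its dimension on the diagonal. Hence $\sup Q^2\le\binom{N+1+d}{d}\int Q^2$ for each $Q$ in the space. Taking $Q=T^r$ and $d=jPr$, and using \eqref{eq:point}, we obtain
\[
\Big\|\sup_x|T(x)|\Big\|_{2r}\le(CN/r)^{jP/2}\,CN^{-1/2}=N^{-1/2+o(1)} .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:pure}}

Fix $j\le2m$ and put $t=js$. For distinct positions $v,w\in[p]$ and $I\in[N]^s$, let $X_I^{vw}(J)$ be the following matrix. Its $(a,b)$ entry is $N^{-1/2}$ times the coupling with $a$ in position $v$, $b$ in position $w$, and $I$ in the other positions. Then
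\begin{equation}\label{eq:MI}
M(u;J)=\sum_{I\in[N]^s}u^IM_I(J),\qquad M_I=\frac1{\sqrt{p(p-1)}}\sum_{v\ne w}X_I^{vw}.
\end{equation}

For $1\le r\le N$, let $B_i:\mathrm{Sym}^r(\R^N)\to\mathrm{Sym}^{r-1}(\R^N)$ be contraction with the $i$-th basis vector. It is $r^{-1/2}$ times the usual annihilation operator, so
\begin{equation}\label{eq:B}
B_iu^{\otimes r}=u_iu^{\otimes(r-1)},\qquad\sum_iB_i^*B_i=\Id,\qquad\sum_iB_iB_i^*=\Lambda\,\Id,\qquad\Lambda=\frac{N+r-1}r .
\end{equation}
For a word $i_1\cdots i_t$, set $\mathbf B_{i_1\cdots i_t}=B_{i_1}\otimes B_{i_2}^*\otimes B_{i_3}\otimes B_{i_4}^*\otimes\cdots$. Define
\[
\mathcal A(J^1,\dots,J^j)=\sum_{I_1,\dots,I_j\in[N]^s}\Tr\big(M_{I_1}(J^1)\cdots M_{I_j}(J^j)\big)\,\mathbf B_{I_1\cdots I_j},\qquad\cT=\wick{\mathcal A(J,\dots,J)},
\]
with Wick ordering relative to independent standard Gaussians. For a unit vector $u$, take the matrix coefficient of $\cT$ between tensor products of the unit vectors $u^{\otimes r}$ and $u^{\otimes(r-1)}$. By \eqref{eq:B} it equals $\wick{\Tr M(u)^j}$. Thus, for every $J$,
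\begin{equation}\label{eq:cert}
\sup_{|u|=1}\big|\wick{\Tr M(u)^j}\big|\le\|\cT\|_\op .
\end{equation}

\begin{lemma}\label{lem:trace}
For independent standard Gaussian couplings and every integer $h\ge r$,
\[
\big(\E\Tr(\cT\cT^*)^h\big)^{1/h}\le C\,N^{rt/h}\,(h/r)^j\,h\,\Lambda^{\lceil t/2\rceil}.
\]
\end{lemma}
\begin{proof}
Let $J^1,\dots,J^j$ be independent Gaussian arrays and let $J=j^{-1/2}\sum_aJ^a$. Given $J$, each $J^a$ has mean $J/\sqrt j$, and distinct arrays have covariance $-\Id/j$. Since $\mathcal A$ is multilinear, Wick's formula gives $\E[\mathcal A(J^1,\dots,J^j)\mid J]=j^{-j/2}\cT$. By Jensen's inequality, \eqref{eq:MI} and the triangle inequality, it is enough to prove the bound for
\[
\mathcal R=\sum_{I_1,\dots,I_j}\Tr(X^1_{I_1}\cdots X^j_{I_j})\,\mathbf B_{I_1\cdots I_j},
\]
where all entries of all the matrices $X^a_I$ are independent $N(0,1/N)$ variables.

Expand $\E\Tr(\mathcal R\mathcal R^*)^h$ as a sum over $\pi_1,\dots,\pi_j\in\cP_h$, where $\pi_a$ pairs the $2h$ occurrences of $X^a$. The matrix index shared by $X^a$ and $X^{a+1}$ must be constant on each loop of $\pi_a\cup\pi_{a+1}$, with $\pi_{j+1}=\pi_1$. The matrix indices and variances thus contribute
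\[
N^{-jh}\prod_{a=1}^jN^{\ell(\pi_a,\pi_{a+1})}\le N^{-\Sigma},\qquad\Sigma=\sum_{a=1}^{j-1}\dist(\pi_a,\pi_{a+1}).
\]

The remaining sum factors over the $t$ tensor factors of $\mathbf B$. An odd-numbered factor attached to $X^a$ contributes the trace of
\[
\sum B_{i_1}B_{i_2}^*\cdots B_{i_{2h-1}}B_{i_{2h}}^*,
\]
summed over indices that are constant on the pairs of $\pi_a$. Give each pair an auxiliary copy of $\R^N$. The sum then becomes a product of $2h$ operators. Up to tensoring with identities, the left end of a pair contributes a row $(B_i)_i$ or $(B_i^*)_i$, and the right end contributes a column. By \eqref{eq:B}, the row of the $B_i$ and the column of the $B_i^*$ have norm $\sqrt\Lambda$. The other two have norm $1$.

Let $\omega(\pi)$ be the number of odd left ends of $\pi$. This is also its number of even right ends. So the trace above is at most $N^r\Lambda^{\omega(\pi_a)}$. For an even-numbered factor the roles of $B$ and $B^*$ are exchanged, and the bound is $N^r\Lambda^{h-\omega(\pi_a)}$.

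The left ends of a pairing of four points $x_1<x_2<x_3<x_4$ are either $x_1,x_2$ or $x_1,x_3$. A switch therefore changes $\omega$ by at most one, and $|\omega(\pi)-\omega(\sigma)|\le\dist(\pi,\sigma)$.

Group the tensor factors as $(1,2),(3,4),\dots$. A group attached to a single $X^a$ contributes at most $N^{2r}\Lambda^h$. A group split between $X^a$ and $X^{a+1}$ contributes at most $N^{2r}\Lambda^{h+\dist(\pi_a,\pi_{a+1})}$, and each $a<j$ has at most one such group. A leftover factor contributes at most $N^r\Lambda^h$. Since $\Lambda/N\le2/r$, identity \eqref{eq:loops} gives
\[
\E\Tr(\mathcal R\mathcal R^*)^h\le N^{rt}\Lambda^{h\lceil t/2\rceil}\sum_{\pi_1,\dots,\pi_j}(2/r)^{\Sigma}\le N^{rt}\Lambda^{h\lceil t/2\rceil}(2h)^h(1+4h/r)^{(j-1)h}.\qedhere
\]
\end{proof}

Take $h=\lfloor N^\kappa/(4m)\rfloor$ and $r=\lfloor h/\log N\rfloor$. The polynomial $\Tr(\cT\cT^*)^h$ has degree at most $2hj\le N^\kappa$, so Lemma \ref{lem:trace} also holds for our disorder. As $\lceil t/2\rceil\le ms$, its right side is at most $N^{\kappa+(1-\kappa)ms+o(1)}$. By the first inequality in \eqref{eq:m}, this is at most $N^{2-3\eta}$ for some $\eta>0$.

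Markov's inequality and \eqref{eq:cert} now show that, outside an event of probability $2mN^{-\eta h}\le e^{-N^\kappa}$,
\begin{equation}\label{eq:wicksmall}
\big|\tfrac1N\wick{\Tr M(u)^j}\big|\le N^{-\eta}\qquad\text{for all }|u|=1\text{ and }1\le j\le2m .
\end{equation}

It remains to pass to ordinary moments. Consider any deterministic sequence $A=M(u;J)$, with $u$ and $J$ depending on $N$, for which \eqref{eq:wicksmall} holds. Put $a_j=\frac1N\Tr A^j$. By \eqref{eq:GOE},
\[
\tfrac1N\E\Tr\big(A+\ii(G+R)\big)^j\to0\qquad(1\le j\le2m).
\]
For $j=2m$, H\"older's inequality for traces gives $a_{2m}\le o(1)+C(1+a_{2m})^{1-1/(2m)}$. So $a_1,\dots,a_{2m}$ are bounded and $\|A\|_\op\le CN^{1/(2m)}$. Because $R$ has rank at most $2$, the terms containing $R$ contribute $O(N^{-1}N^{(2m-1)/(2m)})=o(1)$. Lemma \ref{lem:genus} and induction on $j$ yield $a_j\to c_j$ for $j\le2m$. The sequence was arbitrary, so the convergence is uniform. \qed

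\section{A disorder with a planted Hessian}\label{sec:example}

In this section and the next, $J$ is indexed by $[N]^p$ only.

\begin{proposition}\label{prop:example}
Let $p\ge3$, $\kappa\in(0,1)$ and $m\ge0$ satisfy the second inequality in \eqref{eq:m}. For every $\nu\in\cM_m$ there are $N^\kappa$-wise independent arrays $J$ satisfying \textup{(G)}, and random unit vectors $u$, such that $\mu_{M(u;J)}\to\nu$ weakly in probability.
\end{proposition}

The proof is completed in Section \ref{sec:finish}. We first reduce to a smaller class of measures.

\begin{lemma}\label{lem:approx}
Each $\nu\in\cM_m$ is a weak limit of compactly supported probability measures whose $j$-th moment is $c_j$ for all $j\le2m+1$.
\end{lemma}
\begin{proof}
Let $b=c_{2m}-\int y^{2m}d\nu\ge0$. Restrict $\nu$ to $[-R,R]$ and add atoms of mass $b/(2R^{2m})$ at $\pm R$. As $R\to\infty$, the moments of orders $0,\dots,2m$ tend to the semicircular ones. If the moment of order $2m+1$ is $a$, cancel it by an atom of mass $|a|/S^{2m+1}$ at $S$ or $-S$, where $S=R(1+|a|)$. The resulting measures $\nu_R$ tend weakly to $\nu$, and their moments of orders $j\le 2m+1$ tend to $c_j$.

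For $t\in(0,1)$, choose the polynomial $Q$ of degree at most $2m+1$ for which $(1-t)\nu_R+t(1+Q)\mu_{sc}$ has exactly the moments $c_0,\dots,c_{2m+1}$. It exists because the Hankel matrix of $\mu_{sc}$ is invertible. If $t\to0$ slowly enough as $R\to\infty$, then $|Q|\le1$ on $[-2,2]$, so this is a probability measure.
\end{proof}

By a diagonal argument, we may assume from now on that $\nu$ has compact support and has moments $c_j$ for all $j<j_0:=2m+2$.

\subsection{The planted law}

Set
\[
k=\lfloor N^\kappa\rfloor,\qquad d_*=k\log N,\qquad n_0=\lceil N/\log N\rceil,\qquad n=N-n_0 .
\]
Let $u$ be uniform on $\{\pm n_0^{-1/2}\}^{n_0}\times\{0\}^n$. Let $\Gamma_uJ$ be $\sqrt{N/n}$ times the lower right $n\times n$ block of $M(u;J)$.

We give symmetric $n\times n$ matrices the inner product $\frac n2\Tr XY$, for which the GOE is the standard Gaussian law. Orthonormal coordinates are $y_{ab}(X)=(n/(1+\delta_{ab}))^{1/2}X_{ab}$ for $a\le b$. By \eqref{eq:MI},
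\begin{equation}\label{eq:Gamma}
y_{ab}(\Gamma_uJ)=|S_{ab}|^{-1/2}\sum_{I\in S_{ab}}\pm J_I,\qquad\Gamma_u\Gamma_v^*=\langle u,v\rangle^s\,\Id .
\end{equation}
Here $S_{ab}$ consists of the tuples formed, in any order, from $n_0+a$, $n_0+b$ and $s$ indices in $[n_0]$. The signs depend on $u$. The sets $S_{ab}$ are disjoint, and $n_0^s\le|S_{ab}|\le p^2n_0^s$.

Let $D$ be a diagonal $n\times n$ matrix of equally spaced quantiles of $\nu$, shifted to have trace zero. Then $\|D\|_\op\le C$, $\mu_D\to\nu$, and
\begin{equation}\label{eq:D}
\tfrac1n\Tr D^j=c_j+O(1/n)\qquad(j<j_0).
\end{equation}
Let $\PP_0$ be the law of independent standard Gaussian couplings. Independently of each other and of $u$, take $J^0\sim\PP_0$, a Haar orthogonal matrix $O$, and $\zeta\sim N(0,2/n^2)$. Define
\[
X=ODO^{\mathsf T}+\zeta\,\Id,\qquad J=(\Id-\Gamma_u^*\Gamma_u)J^0+\Gamma_u^*X .
\]
Thus $\Gamma_uJ=X$. We write $\PP_1$ and $\E_1$ for probability and expectation in this model.

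Let $G$ be an independent $n\times n$ GOE matrix, let $G^\circ$ be its traceless part, and put
\[
Z=ODO^{\mathsf T}+\ii G^\circ .
\]
The variable $\zeta$ has the law of $\frac1n\Tr G$. So, given $u$, the component of $J$ orthogonal to $\{\Gamma_u^*Y:\Tr Y=0\}$ is standard Gaussian and independent of $O$. Applying \eqref{eq:circ} to this component gives, for every polynomial $F$,
\begin{equation}\label{eq:Z}
\E_1\big[\wick{F(J)}\mid u\big]=\E_ZF(\Gamma_u^*Z).
\end{equation}
Let $\chi_\alpha=\wick{J^\alpha}/\sqrt{\alpha!}$ be the Hermite basis of $L^2(\PP_0)$, and define
\[
\Psi_d=\sum_{|\alpha|=d}\E_1[\chi_\alpha]\,\chi_\alpha .
\]
The following lemma is proved in Section \ref{sec:key}.

\begin{lemma}\label{lem:key}
There is $\eta>0$ such that $\|\Psi_d\|_{L^q(\PP_0)}\le N^{-\eta d}$ for all $d\ge1$ and all even $q\ge2$ with $qd\le d_*$.
\end{lemma}

Functions of $k$ couplings can have arbitrarily high Hermite degree. For high degrees a simpler bound is enough.

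\begin{lemma}\label{lem:few}
If $\alpha$ has at most $l$ nonzero entries, then $|\E_1[\chi_\alpha\mid u]|\le(Cl/n_0^s)^{|\alpha|/2}$. Consequently, if $F\in L^2(\PP_0)$ depends on at most $k$ couplings, then
\begin{equation}\label{eq:parseval}
\E_1[F\mid u]=\sum_\alpha\E_0[F\chi_\alpha]\,\E_1[\chi_\alpha\mid u].
\end{equation}
\end{lemma}
\begin{proof}
For a uniform unit vector $v$, the variable $\sqrt n\langle v,Dv\rangle$ is centered and uniformly sub-Gaussian, by concentration on the sphere. Polarization gives $\|y_{ab}(Z)\|_d\le C\sqrt d$ for all $d\ge1$. With $d=|\alpha|$, equations \eqref{eq:Gamma} and \eqref{eq:Z} and H\"older's inequality yield
\[
|\E_1[\chi_\alpha\mid u]|\le(Cd/n_0^s)^{d/2}/\sqrt{\alpha!}.
\]
The first claim follows from $\alpha!\ge d!/l^d$.

Since $k=o(n_0)$, the coefficients supported on a fixed set of $k$ couplings are square summable. They define an $L^2(\PP_0)$ function. The signed measure with this density has the same moments as the conditional law of those couplings. Both have all exponential moments, so they coincide. Now \eqref{eq:parseval} is Parseval's identity.
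\end{proof}

Divide $\R$ into $N$ intervals of equal Gaussian measure, which we call cells. A \emph{box} is a product of cells, one for each coupling. Let $\mathcal V$ be the linear span of the functions that depend only on the cells of at most $k$ couplings.

\begin{lemma}\label{lem:L1}
With $\theta=N^{-\eta/2}$, every $F\in\mathcal V$ satisfies $|\E_1F-\E_0F|\le\theta\,\E_0|F|$.
\end{lemma}
\begin{proof}
All norms are taken under $\PP_0$. On a product of uniform $N$-point spaces, hypercontractivity gives $\|F\|_4\le(\sqrt3N^{1/4})^k\|F\|_2$ for sums of functions of $k$ coordinates \cite[Chapter 10]{OD}. By H\"older's inequality,
\[
\|F\|_2\le(3\sqrt N)^k\|F\|_1\le e^{d_*}\|F\|_1 .
\]
We expand $\E_1F-\E_0F$ using \eqref{eq:parseval}.

For $1\le d\le d_*/2$, choose an even $q\in[d_*/(2d),d_*/d]$, and let $q'$ be its conjugate exponent. Interpolation gives $\|F\|_{q'}\le e^{2d_*/q}\|F\|_1\le e^{4d}\|F\|_1$. By Lemma \ref{lem:key}, the terms of degree $d$ contribute
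\[
|\E_0[F\Psi_d]|\le(e^4N^{-\eta})^d\|F\|_1 .
\]

For $d>d_*/2$, we use that only those $\alpha$ with at most $k$ nonzero entries contribute. There are at most $N^{pk}4^d$ of them in degree $d$. By Lemma \ref{lem:few}, their coefficients satisfy
\[
\sum\E_1[\chi_\alpha]^2\le e^{pd_*}\sum_{d>d_*/2}(Ck/n_0)^d\le e^{-4d_*}.
\]
These terms contribute at most $e^{-2d_*}\|F\|_2\le e^{-d_*}\|F\|_1$. Adding the contributions proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}\label{sec:finish}

\paragraph{Exact independence.}
Starting from the planted array $J$, resample each coupling independently from the Gaussian law conditioned on its cell. Call the result $\tilde J$ and its law $\tilde\PP_1$. This law agrees with $\PP_1$ on $\mathcal V$, and its density with respect to $\PP_0$ is constant on boxes.

By Lemma \ref{lem:L1} and the Hahn--Banach theorem, there is a function $g$, constant on boxes, such that $|g|\le\theta$ and
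\[
\E_1F-\E_0F=\E_0[gF]\qquad(F\in\mathcal V).
\]
Taking $F=1$ gives $\E_0g=0$. Therefore
\begin{equation}\label{eq:mix}
\PP=\frac{\tilde\PP_1+(\theta-g)\PP_0}{1+\theta}
\end{equation}
is a probability measure that agrees with $\PP_0$ on $\mathcal V$.

Let $F$ be a bounded function of $k$ couplings, and let $\bar F$ be its $\PP_0$-average on each box. Then $\bar F\in\mathcal V$. The density of $\PP$ is constant on boxes, so $\E F=\E\bar F=\E_0\bar F=\E_0F$. Thus any $k$ couplings are independent standard Gaussians under $\PP$.

\paragraph{The spectrum.}
By \eqref{eq:mix}, a sample from $\PP$ can be coupled to equal $\tilde J$ with probability at least $1/(1+\theta)$. It suffices to show that $\mu_{M(u;\tilde J)}\to\nu$.

Put $\Delta=\tilde J-J$. Let $\phi(y)$ and $\psi(y)$ be the conditional first and second moments of $\Delta_I$ given $J_I=y$. If $J_I$ were standard Gaussian, $\Delta_I$ would be a difference of two standard Gaussians tending to $0$ in probability, and hence in $L^4$. So $\phi$ has Gaussian mean zero, and $\phi,\psi\to0$ in Gaussian $L^2$.

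Apply Lemma \ref{lem:few} with $l=1$ and $l=2$. The function $\phi(J_I)\phi(J_{I'})$ has no Hermite terms of degree below $2$, so for $I\ne I'$,
\[
\E_1[\Delta_I^2\mid u]\le C\|\psi\|_2=o(1),\qquad|\E_1[\Delta_I\Delta_{I'}\mid u]|\le Cn_0^{-s}\|\phi\|_2^2=o(n_0^{-s}).
\]
By \eqref{eq:Gamma}, $\E_1[y_{ab}(\Gamma_u\Delta)^2]=o(1)$ uniformly in $a,b$. Hence $\frac1n\E_1\|\Gamma_u\tilde J-X\|_F^2\to0$. Since $\mu_X\to\nu$, the Hoffman--Wielandt inequality gives $\mu_{\Gamma_u\tilde J}\to\nu$ in probability. Finally $n_0=o(N)$, so interlacing gives the same limit for $M(u;\tilde J)$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

Fix $d$ and an even $q$ with $qd\le d_*$. Let $\pi_0=\{\{1,2\},\dots,\{2d-1,2d\}\}$ and $\ell(\pi)=\ell(\pi_0,\pi)$. If the loops of $\pi_0\cup\pi$ have lengths $2a_1,\dots,2a_{\ell(\pi)}$, we call the $a_i$ the \emph{parts} of $\pi$ and put $\Tr_\pi(Y)=\prod_i\Tr Y^{a_i}$. The parts add up to $d$.

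The Weingarten formula \cite{CS} states that
\[
\E\prod_{x=1}^{2d}O_{i_xj_x}=\sum_{\pi,\sigma\in\cP_d}\delta_\pi(i)\,\delta_\sigma(j)\Wg(\pi,\sigma).
\]
Here $\delta_\pi(i)$ indicates that $i$ is constant on the pairs of $\pi$. The function $\Wg$ is symmetric and is invariant under relabeling $[2d]$.

By \eqref{eq:Z} and the multinomial theorem,
\[
\Psi_d=\frac1{d!}\,\E_{u,Z}\,\wick{\big(\tfrac n2\Tr(Z\,\Gamma_uJ)\big)^d}.
\]
The law of $Z$ is invariant under orthogonal conjugation. Therefore
\begin{equation}\label{eq:Psi}
\Psi_d=\frac{(n/2)^d}{d!}\sum_{\pi,\sigma\in\cP_d}\Wg(\pi,\sigma)\,z_\sigma\,\Phi_\pi,\qquad z_\sigma=\E\Tr_\sigma(Z),\qquad\Phi_\pi=\E_u\wick{\Tr_\pi(\Gamma_uJ)}.
\end{equation}
We estimate the three factors separately.

\begin{lemma}\label{lem:Wg}
For each $\pi\in\cP_d$, we have $\sum_\sigma|\Wg(\pi,\sigma)|\,q^{\dist(\pi,\sigma)/2}\le(2/n)^d$.
\end{lemma}
\begin{proof}
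The sum does not depend on $\pi$. Call it $W_d$, with $W_0=1$. We use the orthogonality relation of Collins and Matsumoto \cite{CM},
\[
n\Wg(\pi_0,\sigma)+\sum_{\pi'}\Wg(\pi',\sigma)=\mathbf 1_{\{2d-1,2d\}\in\sigma}\Wg(\pi_0^\downarrow,\sigma^\downarrow).
\]
The sum is over the $2d-2$ switches of $\pi_0$ that involve its last pair, and the arrow deletes that pair. To obtain the relation, apply the Weingarten formula with $i=(1,1,\dots,d-1,d-1,c,c)$ and with $j$ having level sets $\sigma$, then sum over $c\in[n]$.

Multiply by $q^{\dist(\pi_0,\sigma)/2}$ and sum absolute values over $\sigma$. Since $\dist(\pi_0,\sigma)\le\dist(\pi',\sigma)+1$, we get $nW_d\le W_{d-1}+2d\sqrt q\,W_d$. As $2d\sqrt q\le2d_*\le n/2$, induction proves the claim.
\end{proof}

\begin{lemma}\label{lem:z}
If $\sigma$ has parts $a_i$, then $|z_\sigma|\le C^d\prod_iw(a_i)$, where
\[
w(1)=0,\qquad w(a)=\sqrt d\quad(2\le a<j_0),\qquad w(a)=n\quad(a\ge j_0).
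\]
\end{lemma}
\begin{proof}
By H\"older's inequality it is enough to show that $\|\Tr Z^a\|_{d/a}\le C^aw(a)$. For $a=1$ we have $\Tr Z=0$. For $a\ge j_0$, use $|\Tr Z^a|\le n\|Z\|_\op^a$.

Let $2\le a<j_0$. The trace has the law of $\Tr(D+\ii G^\circ)^a$. Replacing $G^\circ$ by $G$ changes its mean by $O(1)$, so Lemma \ref{lem:genus} and \eqref{eq:D} show that the mean is $O(1)$. Its gradient in the coordinates $y_{bc}(G)$ has norm at most
\begin{equation}\label{eq:grad}
a\sqrt{2/n}\,\|(D+\ii G^\circ)^{a-1}\|_F\le\sqrt2\,a\,\|D+\ii G^\circ\|_\op^{a-1}.
\end{equation}
Inequality \eqref{eq:AS}, with exponent $\max(2,d/a)$, finishes the proof.
\end{proof}

\begin{lemma}\label{lem:Phi}
For each $\pi\in\cP_d$, we have $\|\Phi_\pi\|_{L^q(\PP_0)}\le C^d(d/n_0)^{sd/4}(qd)^{\ell(\pi)/2}$.
\end{lemma}
\begin{proof}
Write $\Phi_\pi^q$ as an average over independent copies $u_1,\dots,u_q$ of $u$, and apply the diagram formula. This gives a sum over pairings of the $qd$ matrix factors in which no pair lies within one copy. By \eqref{eq:Gamma}, each pairing contributes its weight for a single GOE matrix, multiplied by $\langle u_b,u_{b'}\rangle^s$ for each pair joining copies $b$ and $b'$. The GOE weights are nonnegative.

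For a fixed pairing, the product of overlaps has total degree $sqd/2$, and each $u_b$ occurs in it $sd$ times. Khintchine's inequality gives $\|\langle u,v\rangle\|_r\le\sqrt{r/n_0}$ for fixed unit $v$ and $r\ge1$. Integrate out $u_q,u_{q-1},\dots,u_1$ in turn. At each step, apply H\"older's inequality to the at most $sd$ remaining factors containing that vector. This bounds the mean absolute value of the product by $(sd/n_0)^{sqd/4}$.

The sum of the GOE weights can only increase if we forbid just the pairs that lie within a single trace. Hence, with $a_i$ the parts of $\pi$,
\[
\E_0\Phi_\pi^q\le\Big(\frac{sd}{n_0}\Big)^{sqd/4}\,\E\prod_i\big(\wick{\Tr G^{a_i}}\big)^q\le\Big(\frac{sd}{n_0}\Big)^{sqd/4}\prod_i\big\|\wick{\Tr G^{a_i}}\big\|_{qd/a_i}^q .
\]
Now $\wick{\Tr G^a}$ is a conditional expectation of $\Tr(G+\ii G')^a$, where $G'$ is an independent GOE matrix. The latter trace is centered by \eqref{eq:circ}. Its gradient is bounded as in \eqref{eq:grad}. Since $qd\le n$, inequality \eqref{eq:AS} gives $\|\wick{\Tr G^a}\|_{qd/a}\le C^a\sqrt{qd}$, and the lemma follows.
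\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $\Theta=\max_\sigma(q/d)^{\ell(\sigma)/2}|z_\sigma|$. Since $\ell(\pi)\le\ell(\sigma)+\dist(\pi,\sigma)$,
\[
(qd)^{\ell(\pi)/2}|z_\sigma|\le\Theta\,q^{\dist(\pi,\sigma)/2}\,d^{(\ell(\pi)+\ell(\sigma))/2}\le\Theta\,q^{\dist(\pi,\sigma)/2}\,\frac{d^{\ell(\pi)}+d^{\ell(\sigma)}}2 .
\]
By \eqref{eq:loops}, $\sum_\pi d^{\ell(\pi)}\le(3d)^d\le C^dd!$. Inserting Lemmas \ref{lem:Wg} and \ref{lem:Phi} into \eqref{eq:Psi} therefore gives $\|\Psi_d\|_q\le C^d(d/n_0)^{sd/4}\Theta$. By Lemma \ref{lem:z},
\begin{equation}\label{eq:parts}
\|\Psi_d\|_q^2\le C^d\max_{a_1+a_2+\cdots=d}\ \prod_iV(a_i),\qquad V(a)=\frac qd\,w(a)^2\Big(\frac d{n_0}\Big)^{sa/2}.
\end{equation}

Let $\lambda=d_*/n_0=N^{-(1-\kappa)+o(1)}$. We have $V(1)=0$. For $2\le a<j_0$ we have $sa/2\ge1$, so
\[
V(a)=q(d/n_0)^{sa/2}\le\lambda^{a/2}.
\]
The second inequality in \eqref{eq:m} implies $sj_0/2=(m+1)s>2$. Thus $d^{-2}(d/n_0)^{(m+1)s}$ increases with $d$. For $a\ge j_0$, it follows that
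\[
V(a)\le\frac{d_*n^2}{d^2}\Big(\frac d{n_0}\Big)^{(m+1)s}\lambda^{(a-j_0)/2}\le\frac{n^2}{d_*}\,\lambda^{(m+1)s}\,\lambda^{(a-j_0)/2}.
\]
Finally,
\[
\frac{n^2}{d_*}\,\lambda^{(m+1)s}=N^{2-\kappa-(1-\kappa)(m+1)s+o(1)},
\]
and the exponent is negative by the same inequality in \eqref{eq:m}. So there is $\eta>0$ with $V(a)\le N^{-3\eta a}$ for all $a$, uniformly in $q$ and $d$. By \eqref{eq:parts}, $\|\Psi_d\|_q^2\le(CN^{-3\eta})^d\le N^{-2\eta d}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:stairs}}\label{sec:final}

For $m\ge1$, let $\nu_m$ be the spectral measure, at an end vertex, of the adjacency matrix of the path with $m$ vertices. It is symmetric, and its support consists of the points $2\cos(\pi i/(m+1))$, $1\le i\le m$. Counting Dyck paths shows that its moments are $c_j$ for $j<2m$ and $c_{2m}-1$ for $j=2m$. Hence $\nu_m\in\cM_m$. It is the Gaussian quadrature rule for $\mu_{sc}$, and the next lemma is its classical extremal property.

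\begin{lemma}\label{lem:quad}
If $m\ge1$ and $\nu\in\cM_m$, then $\nu((-\infty,-e_m])>0$.
\end{lemma}
\begin{proof}
Let $Q$ be the monic polynomial of degree $m-1$ that vanishes at all atoms of $\nu_m$ except $-e_m$. The measures $\nu$ and $\nu_m$ agree on polynomials of degree at most $2m-1$. So $\int(y+e_m)Q^2\,d\nu=0$ and $\int Q^2\,d\nu>0$. This is impossible if $y>-e_m$ holds $\nu$-almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stairs}]
Part (i) is trivial for $m=0$. For $m\ge1$, a sequence of probability measures whose first $2m$ moments tend to $c_1,\dots,c_{2m}$ is tight. Its limit points lie in $\cM_m$, by uniform integrability and Fatou's lemma. So (i) follows from Proposition \ref{prop:pure}. The same reasoning shows that $\cM_m$ is weakly compact. Part (ii) is Proposition \ref{prop:example}.

For (iii), let $m\ge1$ and $\varepsilon>0$. The sets
\[
U_\delta=\{\nu:\nu((-\infty,-e_m+\varepsilon/p))>2\delta\},\qquad\delta>0,
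\]
are weakly open, and they cover $\cM_m$ by Lemma \ref{lem:quad}. By compactness, one of them contains $\cM_m$. We have $\nabla_E^2H_N(x)=\xi''(\rho_x)^{1/2}M(x/|x|)$ and $\xi''(\rho_x)^{1/2}\le p$. So (i) gives (E$_e$) for all $e\le e_m$.

If $e>e_m$, apply (ii) with $\nu=\nu_m$. For small $\varepsilon$, the spectral mass in (E$_e$) at $x=\sqrt Nu_N$ tends to $0$ in probability, so (E$_e$) fails. If $m=0$, use instead a point mass to the right of $-e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Assume (a). The semicircular laws with variance $v\in[0,\xi''(1)]$ form a compact family, and each is determined by its moments. By Proposition \ref{prop:LS}, the bounded Lipschitz distance from $\mu_{N,x}$ to the law of variance $\xi''(\rho_x)$ tends to $0$ in probability, uniformly in $x$. The mass that the law of variance $v$ gives to $(-\infty,-2\sqrt v+\varepsilon/2]$ is bounded below uniformly in $v$. This proves (b), and (b) implies (c).

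Suppose that (a) fails. Choose $\kappa\in(0,1)$ with $k_N\le N^\kappa$ for infinitely many $N$. For all other $N$, use independent Gaussian couplings. Fix $p\ge3$ with $\gamma_p\ne0$, and take $m\ge1$ large enough for the second inequality in \eqref{eq:m}. Along the subsequence, take the $p$-spin couplings and the vector $u$ from Proposition \ref{prop:example} with $\nu=\nu_m$. Let all other couplings be standard Gaussians, independent of each other and of this construction. The resulting disorder is $k_N$-wise independent and satisfies (G).

Define $\beta\in(0,1]$ by $\beta^2=\gamma_p^2p(p-1)/\xi''(1)$, and let $\tau=1-\beta^2$. By \eqref{eq:GOE}, the matrix $\xi''(1)^{-1/2}\nabla_E^2H_N(\sqrt Nu)$ differs from $\pm\beta M(u)+\sqrt\tau\,G$ by a matrix of rank at most $2$. Here $M(u)$ is formed from the $p$-spin couplings, and $G$ is an independent GOE matrix. Let $\nu'$ be the dilation of $\nu_m$ by $\beta$. By Pastur's theorem \cite{Pastur}, the limiting spectrum is the free convolution of $\nu'$ with the semicircular law of variance $\tau$. This law is symmetric, so it remains to show that its right endpoint is less than $2$.

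If $\tau=0$, the endpoint is $e_m<2$. If $\tau>0$, Biane's description of the support \cite{Biane} shows that, for the finitely supported measure $\nu'$, the endpoint is
\[
\min_{z>\beta e_m}\Big(z+\tau\int\frac{d\nu'(y)}{z-y}\Big).
\]
Take $z=1+\beta^2>\beta e_m$. The integral is the continued fraction $g_m$ given by $g_0=0$ and $g_{i+1}=1/(z-\beta^2g_i)$. By induction $g_i<1$ for all $i$. The endpoint is therefore strictly less than $1+\beta^2+\tau=2$.

Thus, for small $\varepsilon$ and every $\delta>0$, the probability in (E$_2$) tends to $0$ along the subsequence. So (c) fails.
\end{proof}

\end{document}
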